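# A Short Proof of the Convergence of Stochastic Gradient Descent Under the Separable Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaman, Malherbe and Dos Santos (2022) gave a high-probability convergence bound for stochastic gradient descent on locally smooth functions satisfying a separable Łojasiewicz condition. We give a short, self-contained proof that uses one exponential inequality and needs no separate localization argument. It recovers their rate and constants for all step sizes $\eta\le1/\beta$, and also gives a noise term that does not involve the Lipschitz constant. One correction to the statement is unavoidable, because the step that leaves the ball of smoothness must be accounted for. We show that the printed bound can fail for this reason, and that our correction is sharp.

## 1. Introduction

Łojasiewicz conditions bound the gradient of a non-convex objective from below, and so force gradient methods to make progress. For neural networks, such bounds are usually available only near initialization. Scaman, Malherbe and Dos Santos (2022), cited below as [SMD], introduced the *Separable-Łojasiewicz\** (SL\*) condition for this setting. Their main theorem, Proposition 4.6, states that stochastic gradient descent (SGD) satisfies, with high probability,

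$$\min_{i\le t}f(\theta_i)\le f(\theta_0)-I^\dagger_{\chi,0}(\eta t/2)+\mathsf A. \tag{1}$$

Here $I^\dagger_{\chi,0}$ is an explicit rate function and $\mathsf A$ is a noise term, both defined below.

Their proof establishes three families of tail bounds, one of which needs bounded gradients along the whole trajectory. It then compares a noise-corrected sequence of function values with two integrals. Finally, a case distinction and an induction transfer the result from globally to locally regular functions. We keep the two integral comparisons, which correspond to the two integrals in the rate, and replace the rest. Our contributions are the following:

1. We write the random part of a descent step as a convex combination of two variables whose exponentials have mean at most one. Ville's inequality then gives all the concentration we need, without any bound on the gradient.
2. We measure progress backwards from a stopping index. This removes the noise-corrected sequence and the induction, since the inequality that gives the rate also rules out an early exit from the ball.
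3. We show that (1) holds when $f$ is smooth up to one gradient step beyond the ball. Under the printed hypotheses alone, it holds with an extra term $\eta L^2/2$. Neither correction can be reduced by a constant factor.
4. We obtain a smaller noise term from the same proof, which improves the iteration bounds as shown in Table 1.

*Table 1. Iterations sufficient for SGD to reach precision $\varepsilon$ with high probability (see Section 5).*

| Loss function | [SMD] | This paper |
|---|---|---|
| Mean square error, squared hinge | $\widetilde O(\varepsilon^{-2})$ | $\widetilde O(\varepsilon^{-1})$ |
| Cross entropy, logistic | $\widetilde O(\varepsilon^{-4})$ | $\widetilde O(\varepsilon^{-3})$ |

Section 2 reviews earlier work and Section 3 fixes the setting. The results are stated in Section 4 and applied in Section 5. Appendix A contains the proofs, and that of the main theorem is entirely in Appendix A.1.

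## 2. Related Works

**Łojasiewicz Conditions.** Bounding the length of a trajectory by a gradient inequality goes back to Łojasiewicz (1963) and Kurdyka (1998). Conditions on a ball around initialization are used by Liu et al. (2022), Chatterjee (2022) and Dello Schiavo et al. (2023). An & Lu (2025) and Weissmann et al. (2024) study SGD under local conditions of power type. Under global conditions, the exponents in the last column of Table 1 are known in expectation (Fatkhullin et al., 2022). The SL\* condition, the function $\chi$ and the comparisons (10) and (11) below are due to [SMD]. Theirs is the only earlier proof of (1) that we know of.

**High-Probability Analysis of SGD.** Absorbing a martingale term into the squared gradients is a known technique. It is used by Li & Orabona (2020) and Madden et al. (2020), and a related self-bounding argument appears in Harvey et al. (2019). Madden et al. obtain the rate $\varepsilon^{-1}$ under a global Polyak-Łojasiewicz condition. The closest precedent for our Lemma A.1 is Liu et al. (2023, Section 4.1), who bound the moment generating function of the whole descent error for globally smooth functions. Our convex combination is a version of their argument with no weights to tune. We linearize the squared norm of the noise by Gaussian averaging, as in Hsu et al. (2012). None of these results is assumed below.

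## 3. Non-Convex Optimization Setup

Let $f:\mathbb R^d\to\mathbb R$ be differentiable and fix $\theta_0\in\mathbb R^d$. The iterates of SGD are

$$\theta_{j+1}=\theta_j-\eta\big(\nabla f(\theta_j)+X_j\big),$$

and $(\mathcal F_j)$ is their natural filtration. The noise satisfies the assumption of [SMD].

**Assumption 3.1 (Noise).** Let $\sigma>0$ and $s=\sigma/\sqrt d$. Each $X_j$ is $\mathcal F_{j+1}$-measurable and

$$\mathbb E\big[e^{\langle u,X_j\rangle}\mid\mathcal F_j\big]\le e^{s^2\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^d. \tag{2}$$

Since (2) is a property of the conditional law of $X_j$, it also holds for $\mathcal F_j$-measurable $u$.

**Assumption 3.2 (Local regularity).** On the closed ball $\mathcal B(\theta_0,R)$, where $R>0$, the function $f$ is $L$-Lipschitz and $\beta$-smooth. The latter means that $\nabla f$ is $\beta$-Lipschitz there.

Fix a horizon $t\ge1$, a step $\eta\in(0,1/\beta]$ and $\delta\in(0,1]$. For $\eta=0$ or $\delta=0$, the bound (1) is trivial. Set $\ell=\log(6dt/\delta)>1$ and

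$$\mathsf C=\sigma\eta\sqrt{2t\ell},\qquad \mathsf A=4\beta\mathsf C^2+\frac{2L\mathsf C}{\sqrt d},\qquad \mathsf B=\beta\eta^2\sigma^2t+2\eta s^2\ell .$$

The quantities $\mathsf C$ and $\mathsf A$ are those of [SMD], and $\mathsf B$ is the new noise term. The *boundary term* is

$$\mathsf E=\begin{cases}0&\text{if $f$ is $\beta$-smooth on }\mathcal B(\theta_0,R+\eta L),\\ \eta L^2/2&\text{otherwise.}\end{cases}$$

**Notations.** We write $I_{h,a}(x)=\int_a^xh$ and $I^\dagger_{h,a}(y)=\sup\{x\ge0: I_{h,a}(x)\le y\}$, with $\sup\emptyset=0$. Negative powers of functions are pointwise, with $1/0=\infty$.

## 4. Theoretical Analysis of SGD under Łojasiewicz Conditions

We begin with the Kurdyka-Łojasiewicz case, whose bounds are easier to read. They follow from the main result, Proposition 4.6.

### 4.1. Convergence Rates Under KL\*

**Assumption 4.1 (KL\*).** We have $\inf f=0$, and $\|\nabla f(\theta)\|\ge\varphi(f(\theta))$ on $\mathcal B(\theta_0,R)$ for a non-decreasing $\varphi:\mathbb R_+\to\mathbb R_+$. We write $\Delta=f(\theta_0)$.

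**Proposition 4.2.** *Under Assumptions 3.1, 3.2 and 4.1, with probability at least $1-\delta$,*

$$\min_{i\le t}f(\theta_i)\le\max\Big\{I^\dagger_{\varphi^{-2},\Delta}\Big(-\frac{\eta t}2\Big),\ I^\dagger_{\varphi^{-1},\Delta}\Big(-\frac{R-\mathsf C}2\Big)\Big\}+\min\Big\{\frac{\mathsf A}2,\mathsf B\Big\}+\mathsf E. \tag{3}$$

One may always take $L=\|\nabla f(\theta_0)\|+\beta R$. When $\mathsf E=0$, the bound (3) therefore implies Proposition 4.2 of [SMD]. Tuning the step gives an iteration bound.

**Corollary 4.3.** *Under the same assumptions, let $0<\varepsilon<\Delta$ and suppose that $J_p=\int_{\varepsilon/2}^\Delta\varphi^{-p}$ is finite for $p=1,2$. If $R\ge2J_1+\sqrt{\varepsilon/(4\beta)}$ and*

$$t\ge\max\Big\{2\beta J_2,\ \frac{32\beta\sigma^2J_2^2\,\ell}{\varepsilon},\ \frac{16\sigma^2J_2\,\ell}{d\varepsilon},\ \frac{8L^2J_2}{\varepsilon}\Big\}, \tag{4}$$

*then SGD with $\eta=2J_2/t$ satisfies $\min_{i\le t}f(\theta_i)\le\varepsilon$ with probability at least $1-\delta$. The last entry of (4) can be omitted when $\mathsf E=0$.*

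The corresponding bound of [SMD] contains a term of order $L^2\sigma^2J_2^2/(d\varepsilon^2)$, which dominates as $\varepsilon\to0$. That term is absent from (4).

### 4.2. Convergence Rates Under SL\*

**Assumption 4.4 (SL\*).** There are non-increasing functions $\phi,\psi:\mathbb R\to\mathbb R_+$, with $\psi(r)=0$ for $r\ge R$, such that for all $\theta\in\mathbb R^d$,

$$\|\nabla f(\theta)\|\ge\phi\big(f(\theta_0)-f(\theta)\big)\,\psi\big(\|\theta-\theta_0\|\big).$$

With the convention $\psi(\infty)=0$, define for $x\ge0$

$$\rho(x)=I^\dagger_{\psi,\mathsf C}\big(2I_{\phi^{-1},0}(x)\big),\qquad\chi(x)=\big(\phi(x)\,\psi(\rho(x))\big)^{-2}.$$

**Remark 4.5.** Both $\rho$ and $\chi$ are non-decreasing, and $\chi>0$. If $\chi(x)<\infty$, then $\phi>0$ on $[0,x]$ and $\rho(x)<R$.

**Proposition 4.6 (Main result).** *Under Assumptions 3.1, 3.2 and 4.4, with probability at least $1-\delta$,*

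$$\min_{i\le t}f(\theta_i)\le f(\theta_0)-I^\dagger_{\chi,0}\Big(\frac{\eta t}2\Big)+\min\Big\{\frac{\mathsf A}2,\mathsf B\Big\}+\mathsf E. \tag{5}$$

The hypotheses and the function $\chi$ are exactly those of [SMD, Proposition 4.6]. If $f$ is $\beta$-smooth on $\mathcal B(\theta_0,R+\eta L)$, then (5) gives (1) with at most half the noise term. With no additional smoothness, (5) still gives (1) whenever $\eta L^2\le\mathsf A$, and in particular for all $t\ge dL^2/(8\sigma^2)$.

### 4.3. Necessity of the Boundary Term

In the remaining cases, (1) can be false.

**Example 4.7.** Let $d=1$, $\theta_0=0$, $\eta=\beta=L=1$ and $0<R<R'<1$. Choose a smooth $f$ with $f(\theta)=1-\theta$ on $[-R',R']$ and $f=1$ near $\theta=1$. Assumptions 3.2 and 4.4 hold with $\phi=1$ and $\psi(r)=\mathbb 1\{r<R\}$. Take $X_j=0$, which satisfies Assumption 3.1 for every $\sigma>0$.

Then $\theta_i=1$ for all $i\ge1$, so the objective never decreases. On the other hand, for $\mathsf C<R$, the function $\chi$ equals $1$ on $[0,(R-\mathsf C)/2)$ and is infinite afterwards. Thus (1) asserts a decrease of $(R-\mathsf C)/2-\mathsf A$, which tends to $R/2>0$ as $\sigma\to0$.

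Taking $R$ close to $1$ shows that the term $\eta L^2/2$ cannot be multiplied by a constant $c<1$. Taking $R'=R+c<1$ shows the same for the margin $\eta L$. The margin $\mathsf C$ used in [SMD, Lemma A.2] is also insufficient. The proof of that lemma bounds the length of a step by $\mathsf C$, which omits the gradient part of the step.

## 5. Application to Deep Learning

For networks whose tangent kernel is uniformly conditioned near initialization, [SMD, Section 5.3] derive the KL\* condition for the training loss. We apply Corollary 4.3 to the functions $\varphi$ they obtain. As they do, we treat $\beta$ and the constant $c>0$ below as independent of the radius.

For the mean square error and the squared hinge loss, $\varphi(x)=c\sqrt x$. Then $J_1=O(1)$ and $J_2=O(\log(1/\varepsilon))$, so a constant radius and $\widetilde O(\varepsilon^{-1})$ iterations suffice.

For the cross entropy and the logistic loss, $\varphi(x)=c(1-e^{-x})$. Then $J_1=O(\log(1/\varepsilon))$ and $J_2=O(1/\varepsilon)$. We can take $R$ and $L$ logarithmic in $1/\varepsilon$, and $\widetilde O(\varepsilon^{-3})$ iterations suffice.

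## 6. Conclusion

The convergence of SGD under the SL\* condition follows from Ville's inequality and two integral comparisons. Because the concentration step uses no bound on the gradient, the local theorem can be proved directly, and the slowest term of the earlier iteration bound disappears. The cost of locality is the single step that leaves the ball.

## References

An, J. and Lu, J. Convergence of stochastic gradient descent under a local Łojasiewicz condition for deep neural networks. *Journal of Machine Learning*, 4(2):89–107, 2025.

Chatterjee, S. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.

Dello Schiavo, L., Maas, J., and Pedrotti, F. Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces. arXiv:2304.05239, 2023.

Fatkhullin, I., Etesami, J., He, N., and Kiyavash, N. Sharp analysis of stochastic optimization under global Kurdyka-Łojasiewicz inequality. *NeurIPS*, 2022.

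Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

Hsu, D., Kakade, S. M., and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

Kurdyka, K. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783, 1998.

Li, X. and Orabona, F. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.

Liu, C., Zhu, L., and Belkin, M. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 2022.

Liu, Z., Nguyen, T. D., Nguyen, T. H., Ene, A., and Nguyen, H. L. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.

Łojasiewicz, S. Une propriété topologique des sous-ensembles analytiques réels. In *Les équations aux dérivées partielles*, pp. 87–89. CNRS, 1963.

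Madden, L., Dall'Anese, E., and Becker, S. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. arXiv:2006.05610, 2020.

[SMD] Scaman, K., Malherbe, C., and Dos Santos, L. Convergence rates of non-convex stochastic gradient descent under a generic Łojasiewicz condition and local smoothness. *ICML*, PMLR 162:19310–19327, 2022.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A. Proofs of the theoretical section

### A.1. Proof of the main result

We use two textbook facts.

- *Descent lemma.* If $f$ is $\beta$-smooth on a ball containing $\theta$ and $\theta+v$, then $f(\theta+v)\le f(\theta)+\langle\nabla f(\theta),v\rangle+\frac\beta2\|v\|^2$.
- *Ville's inequality* (Ville, 1939). The probability that a non-negative supermartingale started at $1$ ever exceeds $a>0$ is at most $1/a$.

Write $g_j=\|\nabla f(\theta_j)\|$ and $r_k=\mathsf C+\eta\sum_{j<k}g_j$.

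**Lemma A.1.** *With probability at least $1-\delta$, the following holds for all $0\le i\le k\le t$. We have $\|\theta_k-\theta_0\|\le r_k$ and, if $f$ is $\beta$-smooth on a ball containing $\theta_i,\dots,\theta_k$,*

$$\frac\eta2\sum_{i\le j<k}g_j^2\le f(\theta_i)-f(\theta_k)+\mathsf B. \tag{6}$$

*Proof.* Call a sequence of $\mathcal F_{j+1}$-measurable variables $Y_j$ *admissible* if $\mathbb E[e^{Y_j}\mid\mathcal F_j]\le1$. For such a sequence and a fixed $i$, Ville's inequality shows that, except with probability at most $e^{-\ell}$,

$$\sum_{i\le j<k}Y_j\le\ell\qquad\text{for all }k\ge i. \tag{7}$$

*Distance.* Let $\lambda=\sqrt{2\ell/t}/s$ and let $v$ be one of the $2d$ signed coordinate vectors. By (2), the sequence $\lambda\langle v,X_j\rangle-\ell/t$ is admissible. For $k\le t$, (7) with $i=0$ then bounds each coordinate of $\sum_{j<k}X_j$ in absolute value by $2\ell/\lambda=s\sqrt{2t\ell}$. Hence $\eta\|\sum_{j<k}X_j\|\le\mathsf C$, and $\|\theta_k-\theta_0\|\le r_k$.

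*Descent.* The sequences

$$U_j=-\frac{2\langle\nabla f(\theta_j),X_j\rangle+g_j^2}{4s^2},\qquad V_j=\frac{\|X_j\|^2}{4s^2}-\frac d2$$

are admissible. Indeed, (2) gives $\mathbb E[e^{U_j}\mid\mathcal F_j]\le e^{-g_j^2/(8s^2)}$ and, for an independent $Z\sim\mathcal N(0,I_d)$,

$$\mathbb E\big[e^{\|X_j\|^2/(4s^2)}\mid\mathcal F_j\big]=\mathbb E\big[e^{\langle Z,X_j\rangle/(\sqrt2s)}\mid\mathcal F_j\big]\le\mathbb E\,e^{\|Z\|^2/4}=2^{d/2}\le e^{d/2}.$$

By convexity of the exponential, $Y_j=(1-\beta\eta)U_j+\beta\eta V_j$ is admissible too. For any step within a ball of $\beta$-smoothness, the descent lemma reads

$$\begin{aligned}f(\theta_{j+1})-f(\theta_j)+\frac\eta2g_j^2&\le-\eta(1-\beta\eta)\Big(\langle\nabla f(\theta_j),X_j\rangle+\frac{g_j^2}2\Big)+\frac{\beta\eta^2}2\|X_j\|^2\\&=\beta\eta^2\sigma^2+2\eta s^2\,Y_j .\end{aligned}$$

Summing over $i\le j<k$ and using (7) for each $i<t$ gives (6). The total probability of failure is at most $(2d+t)e^{-\ell}\le\delta$. □

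*Proof of Proposition 4.6.* We work on the event of Lemma A.1. Let $k$ be the first index such that $r_k\ge R$ or $k=t$. Set

$$M=f(\theta_0)-\min_{i\le t}f(\theta_i),\qquad x=M+\mathsf B+\mathsf E,\qquad x^\star=I^\dagger_{\chi,0}(\eta t/2).$$

Counting backwards from $x$, define $x_i=x-\frac\eta2\sum_{i\le j<k}g_j^2$ for $i\le k$. We claim that

$$f(\theta_0)-f(\theta_i)\le x_i\qquad\text{for all }i\le k. \tag{8}$$

This is clear for $i=k$, so let $i<k$. The points $\theta_0,\dots,\theta_{k-1}$ are interior to $\mathcal B(\theta_0,R)$, so $g_{k-1}\le L$ and $r_k\le R+\eta L$. If $f$ is $\beta$-smooth on $\mathcal B(\theta_0,R+\eta L)$, then (8) follows from (6). Otherwise, it follows from (6) between $i$ and $k-1$, together with $\frac\eta2g_{k-1}^2\le\mathsf E$.

By (8) we have $0\le x_0\le\dots\le x_k=x$, and the SL\* condition gives

$$g_i\ge\phi(x_i)\,\psi(r_i)\qquad\text{for all }i\le k. \tag{9}$$

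Suppose that $x<x^\star$. Since $\chi$ is positive and non-decreasing, $\chi(x)<\infty$ and $\int_0^x\chi<\eta t/2$. In particular, $\phi>0$ on $[0,x]$ and $\rho(x)<R$. For $i<k$, monotonicity and (9) give

$$\int_{r_i}^{r_{i+1}}\psi\ \le\ \eta g_i\,\psi(r_i)\ \le\ \frac{\eta g_i^2}{\phi(x_i)}\ \le\ 2\int_{x_i}^{x_{i+1}}\frac1\phi. \tag{10}$$

Summing yields $\int_{\mathsf C}^{r_i}\psi\le2\int_0^{x_i}1/\phi$, so $r_i\le\rho(x_i)$ for all $i\le k$. Hence $r_k\le\rho(x)<R$, which forces $k=t$. Moreover, (9) now gives $g_i^2\chi(x_i)\ge1$, so

$$\frac{\eta t}2\ \le\ \sum_{i<t}(x_{i+1}-x_i)\,\chi(x_i)\ \le\ \int_0^x\chi\ <\ \frac{\eta t}2. \tag{11}$$

This contradiction proves $x^\star-M-\mathsf E\le\mathsf B$.

It remains to obtain the same bound with $\mathsf A/2$. Since $\phi(0)\psi(0)\le g_0\le L$, we have $\chi\ge L^{-2}$ and therefore $x^\star\le\eta tL^2/2$. Using $M,\mathsf E\ge0$ and $\min\{a,b+c\}\le b+\sqrt{ac}$ for $a,b,c\ge0$, we get

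$$x^\star-M-\mathsf E\le\min\Big\{\frac{\eta tL^2}2,\ \beta\eta^2\sigma^2t+2\eta s^2\ell\Big\}\le\frac{\beta\mathsf C^2}{2\ell}+\frac{L\mathsf C}{\sqrt{2d}}\le\frac{\mathsf A}2.\qquad\square$$

**Remark A.2.** If $f$ is $\beta$-smooth on $\mathbb R^d$, the argument up to (11) also works with $k=t$ and $M=f(\theta_0)-f(\theta_t)$. It gives the last-iterate bound $f(\theta_t)\le f(\theta_0)-x^\star+\mathsf B$.

### A.2. Proofs of the consequences under KL\*

*Proof of Proposition 4.2.* Assumption 4.4 holds with $\phi(u)=\varphi((\Delta-u)_+)$ and $\psi(r)=\mathbb 1\{r<R\}$. Let $m\ge0$ be the maximum in (3). By Proposition 4.6, it suffices to show $x^\star\ge\Delta-m$, and we may assume $m<\Delta$. For $m<y\le\Delta$, the definition of $m$ gives

$$\int_y^\Delta\varphi^{-2}<\frac{\eta t}2\qquad\text{and}\qquad\mathsf C+2\int_y^\Delta\varphi^{-1}<R.$$

By the second inequality, $\rho(u)<R$ for $0\le u\le\Delta-y$, so $\chi(u)=\varphi(\Delta-u)^{-2}$ on that interval. The first inequality then gives $x^\star\ge\Delta-y$. Let $y$ decrease to $m$. □

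*Proof of Corollary 4.3.* With $\eta=2J_2/t$, the four entries of (4) give, in order,

$$\eta\le\frac1\beta,\qquad\beta\mathsf C^2\le\frac\varepsilon4,\qquad2\eta s^2\ell\le\frac\varepsilon4,\qquad\mathsf E\le\frac\varepsilon8.$$

Since $\beta\eta^2\sigma^2t=\beta\mathsf C^2/(2\ell)\le\varepsilon/8$, we have $\mathsf B+\mathsf E\le\varepsilon/2$. Also $\eta t/2=J_2$ and $(R-\mathsf C)/2\ge J_1$, so the maximum in (3) is at most $\varepsilon/2$. □
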